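\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}

\title{Splitting Maximum Margin Interval Trees in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum margin interval trees learn from censored outputs by choosing, at each leaf, the split of smallest hinge loss. For $n$ examples and one feature, the algorithm of Drouin, Hocking and Laviolette takes $O(n\log n)$ time with the linear hinge and $O(n^2)$ time with the squared hinge. Standard search trees give $O(n\log n)$ for both. We show that, once the data have been sorted at the root, an exactly optimal split can be found in $O(n)$ worst-case time. The algorithm is deterministic and applies to all weighted convex piecewise quadratic losses with a bounded number of pieces. A tree of depth $h$ on $p$ features is thus grown in $O(pn(\log n+h))$ time, which is optimal for algebraic computation trees when $h=O(\log n)$. In the same model, we prove that the outputs and the features both need to be sorted, and that no method that evaluates every threshold can run in linear time with the squared hinge.
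\end{abstract}

\section{Introduction}

In \emph{interval regression}, the label of an example is a range of acceptable values, and a prediction is penalized by its distance to that range. Such labels occur when an event is only known to have happened between two visits, or when any penalty in some range leads a changepoint detector to the right answer \citep{rigaill2013}.

\citet{drouin2017} introduced maximum margin interval trees (MMIT) as a nonlinear model for these data. The trees are grown greedily, as in CART \citep{breiman1984}, so training time is governed by the search for the best threshold on a feature. With the ordinary squared error, this search is a linear scan of the sorted examples, because a count and a sum determine the best prediction of a leaf. Hinge losses have no such summary. Drouin et al.\ therefore store the whole piecewise loss and follow its minimum with a pointer. For the squared hinge, their worst-case bound is quadratic.

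In this work, we obtain the running time of CART for both hinge losses. The idea is to stop following the minimum. We prove that, at an optimal threshold, the minimum is at least as extreme as at every later threshold. A pointer that only moves in one direction is therefore in the right place at the optimal threshold, although it may be in the wrong place at most others.

\subsection{Contributions and organization}

Section~\ref{sec:problem} states the problem. Our main contribution is Section~\ref{sec:algorithm}, which gives the linear-time algorithm (Theorem~\ref{thm:main}); Table~\ref{tab:bounds} compares it with earlier bounds. Our second contribution is Section~\ref{sec:results}, which examines what is left to improve. Neither of the two sorting steps can be avoided (Theorem~\ref{thm:sort}). Computing the costs of all thresholds is strictly harder than finding the best one (Theorem~\ref{thm:table}). Any polynomial speed-up for deep trees carries over to $(\max,+)$-convolution (Theorem~\ref{thm:depth}). Section~\ref{sec:discussion} lists limitations and open questions. The longer proofs are in the supplementary material at the end of the paper.

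\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Loss & One feature & Whole tree\\
\midrule
\citet{drouin2017} & linear hinge & $O(n\log n)$ & $O(pnh\log n)$\\
\citet{drouin2017} & squared hinge & $O(n^2)$ & $O(pn^2h)$\\
Search tree (folklore) & any admissible & $O(n\log n)$ & $O(pnh\log n)$\\
Theorem~\ref{thm:main} & any admissible & $O(n)$ & $O(pn(\log n+h))$\\
\bottomrule
\end{tabular}
\caption{Worst-case times. The third column assumes sorted data, and the fourth includes sorting. Admissible losses (Section~\ref{sec:losses}) include both hinges, with arbitrary weights.}
\label{tab:bounds}
\end{table}

\section{Related work}

The closest work is that of \citet{drouin2017}, from which we take the problem and the representation of a loss by difference functions and a pointer. Later work on trees for interval outputs has developed boosting \citep{barnwal2022} and forests \citep{nguyen2025}. Two improvements of the MMIT solver follow from standard techniques, and we claim neither. First, storing partial sums of difference functions in a search tree, such as that of \citet{fenwick1994}, gives the costs of all thresholds in $O(n\log n)$ time. Second, for the \emph{unweighted linear} hinge, Drouin et al.\ prove that the pointer moves at most once per limit. Sorting once and then deleting from a linked list, as in median filtering \citep{suomela2014}, gives linear time in that case. This argument fails for the squared hinge and for weighted losses, where one example can move the minimum across $\Omega(n)$ breakpoints. For these losses, we know of no earlier bound below $O(n\log n)$, even on sorted data.

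Monotonicity has been used in several neighboring problems. For the squared error, optimal changepoints lie on the convex hull of the cumulative sums. This underlies the methods of \citet{hardwick2012} and \citet{romano2023}, and the latter treat upward and downward changes separately, as we do. Our Lemma~\ref{lem:record} plays a similar role for losses that cumulative sums do not describe. \citet{yu2025} split a feature with $k$ categories under the absolute error in $O((n+k\log k)\log n)$ time. Like us, they use the fact that a unimodal function that decreases between two points is nonincreasing to their left. \citet{nistor2026} study the special case in which the feature is the output itself, so that the minimizers are monotone in the threshold. They state an $O(n\log n)$ bound after sorting for the expectile loss. With a general feature, the minimizers need not be monotone.

\section{Problem}\label{sec:problem}

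\subsection{Losses for interval outputs}\label{sec:losses}

Example $i$ has a feature vector in $\R^p$, limits $\underline y_i\le\overline y_i$, and a weight $w_i\ge0$. Write $(x)_+=\max(x,0)$. For a margin $\epsilon\ge0$, the loss of predicting $\mu$ is
\begin{equation}\label{eq:hinge}
f_i(\mu)=w_i\left[(\underline y_i+\epsilon-\mu)_+^q+(\mu-\overline y_i+\epsilon)_+^q\right],
\end{equation}
where a term with an infinite limit is zero. The linear hinge has $q=1$ and the squared hinge has $q=2$. The original setting has $w_i=1$ and $\underline y_i<\overline y_i$.

More generally, call $f_i:\R\to[0,\infty)$ \emph{admissible} if it is convex and consists of $O(1)$ explicitly given polynomial pieces of degree at most two. This covers Equation~\eqref{eq:hinge}, including un-censored outputs, as well as the absolute, quantile, Huber and expectile losses. A sum of admissible losses attains its minimum, because each piece is nonnegative on its closed interval and so attains a minimum there. Arithmetic operations and comparisons have unit cost, as in \citet{drouin2017}.

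\subsection{The best split of a leaf}

Consider a leaf with $n$ examples and a feature that takes $k\ge2$ distinct values on it. Let $G_1,\dots,G_k$ be the groups of examples with equal values, in increasing order. Define
\[
P_t=\sum_{i\in G_1\cup\dots\cup G_t}f_i,\qquad Q_t=P_k-P_t .
\]
Threshold $t\in\{1,\dots,k-1\}$ has cost $c_t=\min P_t+\min Q_t$. A \emph{best split} is a triple $(t,a,b)$ such that
\[
P_t(a)+Q_t(b)=c^*,\qquad\text{where } c^*=\min_{1\le s<k}c_s .
\]
The unsplit leaf has cost $c_0=\min P_k$. Since $a=b$ is allowed, $c_t\le c_0$, and we call $c_0-c_t$ the \emph{gain} of threshold $t$. A \emph{greedy tree} is obtained by recursively applying a split of largest gain over all features. A leaf is left unsplit if no gain is positive, or if a prescribed depth or size has been reached.

\section{Algorithm}\label{sec:algorithm}

It is enough to compute an achievable cost for every threshold, provided that this cost is exact at an optimal one. We first show where the minimum of $P_t$ lies when $t$ is optimal, and then give a procedure that looks only there.

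\subsection{Definitions}

Let $z_1<\dots<z_m$ be the distinct breakpoints of the losses in the leaf, so $m=O(n)$. Set $z_0=-\infty$ and $z_{m+1}=\infty$, and call $I_j=[z_j,z_{j+1}]\cap\R$ the $j$th \emph{cell}. We store $f_i$ as its leftmost piece $e_i$ together with a list $B_i$ of pairs $(j,d)$. Here $z_j$ is a breakpoint of $f_i$, and the \emph{difference function} $d$ is the piece to its right minus the piece to its left. On $I_j$, the function $P_t$ equals the polynomial
\begin{equation}\label{eq:piece}
P_{t,j}=\sum_{i\in G_1\cup\dots\cup G_t}\Big(e_i+\sum_{(j',d)\in B_i:\ j'\le j}d\Big).
\end{equation}
Primes denote right derivatives, so $P_t'(z_j)=P_{t,j}'(z_j)$. Let
\[
J_t=\big|\{j\in\{1,\dots,m\}: P_t'(z_j)\le0\}\big| .
\]

\begin{observation}\label{obs:cell}\rm
By convexity, $P_t'(z_j)\le0$ holds exactly when $j\le J_t$. Thus $P_t$ is nonincreasing to the left of $I_{J_t}$ and increasing to its right, and $I_{J_t}$ contains a minimizer of $P_t$.
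\end{observation}

The sequence $J_1,\dots,J_k$ can oscillate widely. The next lemma allows us to ignore the oscillations.

\begin{lemma}\label{lem:record}
Suppose that $c^*<c_0$ and that $(t,a,b)$ is a best split with $a<b$. Then $J_t\le J_s$ for all $s\in\{t,\dots,k\}$.
\end{lemma}

\begin{proof}
The minimizers of $P_t$ and those of $Q_t$ form two closed intervals, containing $a$ and $b$ respectively. These intervals are disjoint, since a common point would give $c_0\le c^*$. We may therefore take $a$ to be the largest minimizer of $P_t$, and still have $a<b$.

Fix $s>t$ and let $D=P_s-P_t=Q_t-Q_s$. This is a sum of losses, so it is convex. We have
\[
c^*\le P_s(a)+Q_s(b)=c^*+D(a)-D(b).
\]
The inequality holds for $s<k$ by the definition of $c^*$, and for $s=k$ because $P_k(a)\ge c_0$. It follows that $D'(a)\le(D(b)-D(a))/(b-a)\le0$.

Now let $z$ satisfy $P_t'(z)\le0$. Then $z\le a$, since $z>a$ would give $P_t'(z)\ge(P_t(z)-P_t(a))/(z-a)>0$. Hence $D'(z)\le D'(a)\le0$, and $P_s'(z)=P_t'(z)+D'(z)\le0$. Every breakpoint counted by $J_t$ is thus counted by $J_s$.
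\end{proof}

\subsection{Finding the best split with one-way pointers}

Algorithm~\ref{alg:sweep} starts from the whole leaf and removes one group at a time. Its pointer follows the minimum to the left, but never to the right. Its only data structures are arrays, in which each polynomial is stored as three coefficients.

\begin{algorithm}[ht]
\caption{One-way sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $\Delta_j\leftarrow$ sum of all difference functions at $z_j$, for $j=1,\dots,m$
\STATE $J\leftarrow m$; \quad $M\leftarrow\sum_i e_i+\sum_j\Delta_j$
\FOR{$t=k,k-1,\dots,1$}
  \WHILE{$J\ge1$ and $M'(z_J)>0$}
    \STATE $M\leftarrow M-\Delta_J$; \quad $J\leftarrow J-1$
  \ENDWHILE
  \STATE report a minimizer $a_t$ of $M$ on $I_J$, and the value $M(a_t)$
  \FOR{$i\in G_t$}
    \STATE $M\leftarrow M-e_i-\sum_{(j,d)\in B_i:\ j\le J}d$
    \STATE $\Delta_j\leftarrow\Delta_j-d$ for each $(j,d)\in B_i$
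  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} takes $O(n)$ time and moves its pointer at most $m$ times. For every $t$, the reported value is $P_t(a_t)$. If $J_t\le J_s$ for all $s\ge t$, then $a_t$ minimizes $P_t$ on $\R$.
\end{lemma}

\begin{proof}
At the start of iteration $t$, we have $M=P_{t,J}$ and $\Delta_j=P_{t,j}-P_{t,j-1}$ for all $j$. Indeed, this holds for $t=k$ by Equation~\eqref{eq:piece}, the while loop preserves it, and the inner for loop subtracts exactly the terms of Equation~\eqref{eq:piece} that belong to $G_t$. Since $a_t\in I_J$, the reported value is $P_t(a_t)$.

By Observation~\ref{obs:cell}, the while loop replaces $J$ by $\min(J,J_t)$. When $a_t$ is reported, we therefore have $J=\min_{s\ge t}J_s$. If this equals $J_t$, the cell $I_J$ contains a global minimizer of $P_t$.

The pointer starts at $m$ and only decreases. Each example is added once and removed once, in $O(1)$ time. Minimizing a polynomial of degree at most two on an interval also takes $O(1)$ time.
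\end{proof}

The complete algorithm runs the sweep four times: with the groups in their given order or reversed, and with the losses $f_i(\mu)$ or their reflections $f_i(-\mu)$. After undoing these transformations, each threshold $t$ has two candidate predictions for $P_t$ and two for $Q_t$, all with known losses. We keep the better candidate on each side, which gives one triple per threshold. We also form the triple $(1,a_k,a_k)$ from the untransformed run. The algorithm returns the cheapest of these $k$ triples.

\subsection{Complexity analysis}

For a tree, let $h$ be the average number of nodes on the root-to-leaf path of a training example. This is at most the depth plus one.

\begin{theorem}\label{thm:main}
Let the losses be admissible.
\begin{enumerate}
\item[(a)] Given the examples sorted by a feature and the breakpoints in sorted order, the algorithm above returns a best split in $O(n)$ worst-case time and space.
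\item[(b)] From unsorted data, a greedy tree can be grown in $O(pn(\log n+h))$ time and $O(pn)$ space. If the order of each feature is given, the time is $O(n\log n+pnh)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) One scan of the sorted breakpoints gives the indices in the lists $B_i$. Reversal and reflection take $O(n)$ time, so the time and space bounds follow from Lemma~\ref{lem:sweep}. By the same lemma, every triple is evaluated at its true cost. It remains to show that one of them costs $c^*$.

The condition of Lemma~\ref{lem:sweep} is trivial for $t=k$, so $(1,a_k,a_k)$ costs $c_0$. This settles the case $c^*=c_0$. Otherwise, let $(t,a,b)$ be a best split, and note that $a\ne b$. The four instances have the same $c^*$ and $c_0$, and they have the best splits
\[
\begin{array}{l|cc}
 & \text{original losses} & \text{reflected losses}\\\hline
\text{given order} & (t,a,b) & (t,-a,-b)\\
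\text{reversed order} & (k-t,b,a) & (k-t,-b,-a).
\end{array}
\]
In each row, one of the two triples has its first prediction smaller than its second. Lemmas~\ref{lem:record} and~\ref{lem:sweep} apply to that run. The first row thus yields an exact minimizer of $P_t$, and the second an exact minimizer of $Q_t$. The triple kept for threshold $t$ costs $c^*$.

(b) Sort the breakpoints and each feature once. At a node with $n_\tau$ examples, part (a) handles all features in $O(pn_\tau)$ time. A stable partition of the $p+1$ sorted lists gives the sorted lists of the two children within the same time. The sizes $n_\tau$ sum to $nh$. Lists are kept only for the current leaves, whose example sets are disjoint.
\end{proof}

For either hinge loss, the four sweeps make at most $8n$ pointer moves in total, whatever the weights. The search can also be restricted to any subset of the thresholds, for instance to enforce a minimum leaf size, by merging the groups between consecutive permitted thresholds.

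\section{Results on optimality}\label{sec:results}

All instances in this section have unit weights. We describe them for $\epsilon=0$; widening each interval by $\epsilon$ on both sides gives the same losses for any other margin. They can be padded to any larger size with examples labeled $(-\infty,\infty)$ that copy the features of an existing example.

Theorems~\ref{thm:sort} and~\ref{thm:table}(a) concern \emph{algebraic computation trees}, which use real constants, the operations $+,-,\times,\div$, and sign tests. For each input size, every method in Table~\ref{tab:bounds} unfolds into such a tree. We use the following theorem of \citet{benor1983}: there are absolute constants $C_1,C_2>0$ such that any tree that decides membership in a subset of $\R^d$ with $N$ connected components has depth at least $C_1\log N-C_2d$.

\subsection{Both sorting steps are needed}

\begin{theorem}\label{thm:sort}
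The following hold for both the linear and the squared hinge.
\begin{enumerate}
\item[(a)] If the limits are unsorted, finding a best split on one sorted feature takes $\Omega(n\log n)$ operations.
\item[(b)] Finding a best split over $p$ unsorted features takes $\Omega(pn\log n)$ operations, even if every finite limit is $0$ or $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in Supplement~\ref{app:sort}. Part (b) is a variant of the usual bound for set equality. Let $n=2m$ with $m\ge2$. Take $m$ examples labeled $(-\infty,0)$, the $i$th having all features equal to $i$. Take $m$ more labeled $(1,\infty)$, whose features form an input matrix in $\R^{m\times p}$.

A leaf with $\alpha$ examples of the first kind and $\beta$ of the second costs $\min(\alpha,\beta)$ if $q=1$, and $\alpha\beta/(\alpha+\beta)$ if $q=2$. This is at most $(\alpha+\beta)/2^q$, with equality exactly when $\alpha=\beta$. So the best split costs $n/2^q$ exactly when every threshold on every feature leaves both kinds equally represented on each side. Equivalently, every column of the matrix is a permutation of $1,\dots,m$. These matrices form $(m!)^p$ isolated points. The cost of a given split is found by counting in $O(n)$ time, so Ben-Or's theorem gives the bound.
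\end{proof}

By part (b), the root split alone takes $\Omega(pn\log n)$ operations. Growing a greedy tree with $h=O(\log n)$ therefore has complexity $\Theta(pn\log n)$. Part (a) marks a difference with least-squares trees, for which the outputs never need sorting.

\subsection{Evaluating all thresholds is harder than finding the best one}

The dynamic program of \citet{drouin2017} and its search-tree variant both compute the whole list $c_1,\dots,c_{k-1}$. No choice of data structure can make this approach linear.

\begin{theorem}\label{thm:table}
Consider the squared hinge.
\begin{enumerate}
\item[(a)] Computing $c_1,\dots,c_{k-1}$ takes $\Omega(n\log n)$ sign tests, even if the order of the feature and the order of the limits are fixed in advance.
\item[(b)] There are instances with integer limits of magnitude $O(n^3)$ on which the dynamic program of \citet{drouin2017} makes $\Omega(n^2)$ pointer moves.
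\end{enumerate}
\end{theorem}

The proof, in Supplement~\ref{app:table}, uses pairs of distant limits to send the minimum to any desired cell without changing either order.

\subsection{Deep trees are as hard as convolution}

For deep trees, the term $pnh$ dominates. We relate it to the following \emph{convolution test}: given integer sequences $A,B,C$ indexed by $0,\dots,m-1$, with entries in $[-W,W]$, decide whether $A_i+B_j\le C_{i+j}$ whenever $i+j<m$. Up to factors polylogarithmic in $W$, this test has an algorithm with exponent below two if and only if $(\max,+)$-convolution has one \citep[Theorem~2]{cygan2019}.

\begin{theorem}\label{thm:depth}
For any integer $1\le g\le m$, the convolution test reduces in $O(m^2/g)$ time to growing $O(m/g)$ greedy trees to depth $2g$. Each tree uses the linear hinge, two features, at most $9m$ examples, and integer limits of magnitude $O(Wm^3)$.

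Consequently, for constants $0<\delta\le\gamma\le1$, an algorithm that grows a greedy tree to depth $\lceil n^\gamma\rceil$ in $O(n^{1+\gamma-\delta})$ time solves the convolution test in $O(m^{2-\delta})$ time.
\end{theorem}

Theorem~\ref{thm:main} takes $O(n^{1+\gamma})$ time for this task, so any polynomial saving over it is also a saving over the quadratic convolution test. The reduction, given in Supplement~\ref{app:depth}, does not rely on any conjecture about the complexity of convolution.

\section{Discussion and conclusions}\label{sec:discussion}

We showed that the best split of a maximum margin interval tree can be found in linear time on sorted data, with no assumption on the distribution of the examples. The bound is the same as for least-squares trees, and it extends to weights, un-censored outputs and other convex piecewise quadratic losses. For the squared hinge, it can only be reached by leaving some thresholds unevaluated.

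Our results are theoretical, and we report no timings. The analysis assumes exact arithmetic; since the sweep subtracts coefficients, a floating-point implementation will need to guard against cancellation. Theorem~\ref{thm:depth} is a reduction for the linear hinge only, and we prove no unconditional lower bound in terms of depth. Finally, Lemma~\ref{lem:record} uses the order of the real line, and we do not know whether it has an analogue for leaves that contain linear models.

\appendix
\section*{Supplementary material}

Notation introduced in each section below is local to that section.

\section{Proof of Theorem~\ref{thm:sort}(a)}\label{app:sort}

We use one best split and $O(m)$ further operations to decide whether $y\in\R^m$ is a permutation of a fixed vector $y^*$ with distinct entries. The accepted set has $m!$ components, so Ben-Or's theorem gives the result.

\paragraph{The reference vector}
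Let $\psi(u)=u(u-1)/2$ if $q=1$, and $\psi(u)=u(u-1)(2u-1)/6$ if $q=2$. Then $\psi(u+1)-\psi(u)=u^q$. On $[0,1]$, the function $\psi$ has a unique minimizer $\theta$, equal to $1/2$ and $(3+\sqrt3)/6$ respectively. Write $x\in(0,m]$ as $j-u$, with $j$ an integer and $u\in[0,1)$. Telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{t=1}^m(t-x)_+^q=\psi(m+1-x)-\psi(u)\le R(x),\qquad R(x):=\psi(m+1-x)-\psi(\theta),
\end{equation}
with equality exactly when $u=\theta$. Set $y_i^*=i-\theta$ and $H_y(\mu)=\sum_i(\mu-y_i)_+^q$.

\paragraph{The instance}
There are $n=2m+1$ examples with distinct feature values. In feature order, their labels are
\[
(-\infty,y_1),\dots,(-\infty,y_m),\quad(v_1,u_1),\dots,(v_m,u_m),\quad(B,\infty).
\]
The constants $v_t,u_t,B$ depend only on $m$ and $q$. We choose them so that the last $m+1$ thresholds are tied when $y=y^*$.

Let $L_t(\mu)=H_{y^*}(\mu)+\sum_{s\le t}(v_s-\mu)_+^q$. We first make $\mu=t$ a minimizer of $L_t$ for $t=0,\dots,m$. This holds for $t=0$, since $L_0(0)=0$. If $q=1$, take every $v_t=m+1$; then $L_t$ has slope $t-t=0$ at $t$. If $q=2$, take $v_t=t+L_{t-1}'(t)/2$. By induction $t-1$ minimizes $L_{t-1}$, so $v_t\ge t$ and $L_t'(t)=0$. In both cases, the minima $\lambda_t=L_t(t)$ satisfy $0=\lambda_0\le\dots\le\lambda_m$.

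Fix $U>\max(m,v_1,\dots,v_m)$, and $B>U$ with $((B-U)/2)^q>\lambda_m$. Let
\[
K_t(\mu)=(B-\mu)_+^q+\sum_{s>t}\left[(v_s-\mu)_+^q+(\mu-u_s)_+^q\right].
\]
We choose $u_m,\dots,u_1\in[U,B]$ in turn so that $\min K_t=\lambda_m-\lambda_t$ for all $t$. This holds for $t=m$. Suppose that it holds for some $t\ge1$. For any $u_t\in[U,B]$, both $K_t$ and $K_{t-1}$ are nonincreasing left of $U$ and nondecreasing right of $B$. Their minima are therefore attained in $[U,B]$, and $\min K_{t-1}$ is continuous in $u_t$. At $u_t=B$, it equals $\min K_t\le\lambda_m-\lambda_{t-1}$. At $u_t=U$, it is at least $((B-U)/2)^q>\lambda_m$. The intermediate value theorem provides $u_t$.

\paragraph{The test}
Accept $y$ if it lies in $(0,m]^m$, if $\sum_iR(y_i)=\sum_iR(y_i^*)$, and if $c^*\ge\lambda_m$. Given a best split, this takes $O(m)$ operations.

Suppose that $y$ is a permutation of $y^*$. The hinges at $u_1,\dots,u_m$ vanish on $[0,m]$, so $c_{m+t}=\lambda_t+\min K_t=\lambda_m$ for $t=0,\dots,m$. Every earlier threshold costs at least $\min K_0=\lambda_m$. Hence $y$ is accepted.

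Conversely, suppose that $y$ is accepted. Predicting $t$ on the left of threshold $m+t$ shows that
\[
\lambda_m\le c_{m+t}\le\lambda_m+H_y(t)-H_{y^*}(t),
\]
so $H_y(t)\ge H_{y^*}(t)$ for $t=1,\dots,m$. On the other hand, Equation~\eqref{eq:telescope} gives
\[
\sum_{t=1}^mH_y(t)\le\sum_iR(y_i)=\sum_iR(y^*_i)=\sum_{t=1}^mH_{y^*}(t).
\]
All these inequalities are thus equalities. In particular, each $y_i$ equals $j-\theta$ for some $j\in\{1,\dots,m\}$. If this value occurs $n_j$ times, then $H_y(t)=H_{y^*}(t)$ reads $\sum_{j\le t}(n_j-1)(t-j+\theta)^q=0$. This system is triangular with nonzero diagonal, so every $n_j$ is $1$. \qed

\section{Proof of Theorem~\ref{thm:table}}\label{app:table}

\paragraph{The instance}
Let $n=3m$, $\Lambda=20m^2$, $\xi\in[0,5m^2]^m$ and $\xi_0=0$. The feature values are distinct. The first $m$ labels are $(-\infty,i)$ for $i=1,\dots,m$. They are followed, for $r=1,\dots,m$, by the pair
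\[
(-\infty,-r\Lambda),\qquad(v_r,\infty),\qquad\text{where } v_r=r\Lambda+\xi_r-\xi_{r-1}.
\]
Since $|v_r-r\Lambda|\le5m^2$, the order of the limits does not depend on $\xi$. Moreover, every hinge that belongs to a pair is active on $[-15m^2,15m^2]$. On this interval,
\[
P_{m+2r}(\mu)=\sum_{i=1}^m(\mu-i)_+^2+2r\mu^2-2\xi_r\mu+E_r,\qquad E_r=\sum_{s\le r}(v_s^2+s^2\Lambda^2).
\]
Let $\eta_r(\mu)=2r\mu+\sum_i(\mu-i)_+$. This function is strictly increasing and maps $[0,m+1]$ into $[0,5m^2]$. If $\xi_r=\eta_r(\mu)$ with $\mu\in[0,m+1]$, then $\mu$ is the unique minimizer of $P_{m+2r}$.

\paragraph{Part (a)}
If $\eta_r(j)<\xi_r<\eta_r(j+1)$ with $j\in\{0,\dots,m\}$, then
\begin{equation}\label{eq:tablepiece}
\min P_{m+2r}=E_r+\sum_{i\le j}i^2-\frac{(\xi_r+j(j+1)/2)^2}{2r+j}.
\end{equation}
For $r<m$, the function $Q_{m+2r}$ is minimized at $(\xi_m-\xi_r)/(2(m-r))$, where all its hinges are active. So $\min Q_{m+2r}$ is a single polynomial in $\xi$ on the whole domain.

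Each choice of $(j_1,\dots,j_{m-1})\in\{0,\dots,m\}^{m-1}$ therefore gives an open box on which $\xi\mapsto(c_{m+2r})_{1\le r<m}$ is a polynomial map. These maps are pairwise different, because the coefficient of $\xi_r^2$ in Equation~\eqref{eq:tablepiece} determines $j$.

Each leaf of a computation tree outputs a fixed rational map of $\xi$. For each box, some leaf is reached on a subset of positive measure, and its map must then be identical to the polynomial map of that box. The tree thus has at least $(m+1)^{m-1}$ leaves. A sign test has at most three outcomes, so some path contains at least $(m-1)\log_3(m+1)$ tests.

\paragraph{Part (b)}
Take $\xi_r=\eta_r(1/2)$ for odd $r$, and $\xi_r=\eta_r(m+1/2)$ for even $r$. The minimizer then alternates between $1/2$ and $m+1/2$. The pointer of \citet{drouin2017} follows it one breakpoint at a time, and so crosses the breakpoints $1,\dots,m$ for each $r\ge2$. This makes at least $m(m-1)$ moves. Doubling all limits turns them into integers of magnitude $O(m^3)$. \qed

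\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

Take $W$ to be a positive integer. Extend $A$ and $B$ to all integer indices by the value $-2W$, and extend $C$ by $2W$. Call an index $r$ \emph{violated} if $A_i+B_j>C_r$ for some $i+j=r$. This can only happen with $i,j,r\in\{0,\dots,m-1\}$. Given an integer $r_0$, we build in $O(m)$ time a data set whose greedy tree reveals whether one of $r_0+2,r_0+4,\dots,r_0+2g$ is violated. All indices are covered by $O(m/g)$ choices of $r_0$.

\paragraph{Shifting the sequences}
Choose integers $o,o'$ with $o+o'=r_0-m$ and $|o-o'|\le1$. Set
\[
\alpha_i=A_{i+o}-A_o,\qquad\beta_i=B_{i+o'}-B_{o'},\qquad\chi_\lambda=C_{r_0+2\lambda}-A_o-B_{o'}.
\]
The entries of $\alpha$ and $\beta$, and their consecutive differences, are at most $3W$ in absolute value. Also $-3W\le\chi_\lambda\le6W$. The pairs with sum $r_0+2\lambda$ are $(i,j)=(m-t+\lambda+o,\ t+\lambda+o')$ for integer $t$. A violating pair has $|i-j|\le m-1$, and hence $|m-2t|\le m$. So $r_0+2\lambda$ is violated exactly when
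\begin{equation}\label{eq:violated}
\alpha_{m-t+\lambda}+\beta_{t+\lambda}>\chi_\lambda\quad\text{for some }t\in\{0,\dots,m\}.
\end{equation}

\paragraph{The instance}
Let $M=4W$, $Z=64Wm^2$ and $N=m+g$. Define $X_i=Zi+Mi^2+\alpha_i$ and $Y_i=Zi+Mi^2+\beta_i$, so that $X_0=Y_0=0$. For $1\le i\le N$, let $\xi_i=X_i-X_{i-1}$ and $\zeta_i=Y_i-Y_{i-1}$. Since $M>3W$ and $N\le2m$, both sequences are strictly increasing and lie in $(Z,2Z)$. For $1\le s\le2g$, let
\[
V_s=Z(m+s)+\begin{cases}Z/2&\text{if $s$ is odd},\\ 2M(m^2+m\lambda+\lambda^2)+\chi_\lambda+1/2&\text{if }s=2\lambda.\end{cases}
\]
The second summand lies in $(0,Z/2]$, so $2Z<V_1<\dots<V_{2g}$. The $n=3m+6g$ examples are as follows. We call those in the last two rows \emph{probes}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Labels & Feature 1 & Feature 2\\
\midrule
$(-\infty,-\xi_i)$ for $1\le i\le N$, and $g$ copies of $(0,\infty)$ & $0$ & $0$\\
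$(-M(2m-2t+1),\ M(2t-1))$ for $1\le t\le m$ & $t$ & $0$\\
$(\zeta_i,\infty)$ for $1\le i\le N$, and $g$ copies of $(-\infty,0)$ & $m+1$ & $0$\\
$(-\infty,-V_s)$ for odd $s$ & $0$ & $s$\\
$(V_s,\infty)$ for even $s$ & $m+1$ & $s$\\
\bottomrule
\end{tabular}
\end{center}

For $0\le s\le2g$, let $S_s$ be the set of examples whose second feature is at most $s$. It contains $\lambda=\lceil s/2\rceil$ odd probes and $\kappa=\lfloor s/2\rfloor$ even probes. At $\mu=0$, its total loss has left slope $\lambda-\kappa-g\le0$ and right slope $\lambda-\kappa+g\ge0$. So $0$ is an optimal prediction for $S_s$. The gain of a split of $S_s$ is therefore the sum of what each side saves by moving its prediction from $0$ to its optimum. We now compute these gains for $s\ge1$.

\paragraph{Splits on feature 2}
Such a split separates some $S_{s'}$, which saves nothing, from the probes $s'+1,\dots,s$. If the number of these probes is even, their loss is constant near $0$ and they save nothing. If it is odd, their loss decreases at unit rate from $0$ to the finite limit of probe $s'+1$, where it reaches its minimum. They then save $V_{s'+1}$. The unique best threshold on feature 2 thus removes probe $s$ alone, and has gain $V_s$.

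\paragraph{Splits on feature 1}
Split after the value $t\in\{0,\dots,m\}$. By predicting $-x$ with $x\in[Z,2Z]$, the left side saves
\[
\sum_{i=1}^N\min(\xi_i,x)-(g+t-\lambda)x+M\big(m^2-(m-t)^2\big).
\]
Let $i_0=m-t+\lambda\in\{0,\dots,N\}$, so that $N-i_0=g+t-\lambda$. Put $\xi_0=Z$ and $\xi_{N+1}=2Z$. On the nondegenerate interval $[\xi_{i_0},\xi_{i_0+1}]$, the saving is constant and equals $X_{i_0}+M(m^2-(m-t)^2)$. The saving is concave on $\R$, so this is its maximum.

Similarly, by predicting $x\in[Z,2Z]$, the right side saves
\[
\sum_{i=1}^N\min(\zeta_i,x)-(g+m-t-\kappa)x+M(m^2-t^2),
\]
and its maximum saving is $Y_{t+\kappa}+M(m^2-t^2)$. The gain of the split is the sum of the two maxima:
\begin{equation}\label{eq:gain}
Z(m+s)+M\left[2m^2+\lambda^2+\kappa^2+2\lambda(m-t)+2\kappa t\right]+\alpha_{m-t+\lambda}+\beta_{t+\kappa}.
\end{equation}

\paragraph{The greedy tree}
If $s$ is odd, Expression~\eqref{eq:gain} is at most $Z(m+s)+6Mm^2+6W<V_s$. If $s=2\lambda$, it equals
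\[
V_s-\tfrac12+\big(\alpha_{m-t+\lambda}+\beta_{t+\lambda}-\chi_\lambda\big),
\]
where the term in parentheses is an integer. By Condition~\eqref{eq:violated}, the greedy rule splits $S_s$ on feature 1 exactly when $s$ is even and $r_0+s$ is violated. Otherwise, it splits $S_s$ into $S_{s-1}$ and a single probe. The root is $S_{2g}$. Hence the tree grown to depth $2g$ uses feature 1 if and only if one of $r_0+2,r_0+4,\dots,r_0+2g$ is violated. Doubling all limits makes them integers of magnitude $O(Wm^3)$ and does not change the splits.

For the last claim of the theorem, take $g=\lceil m^\gamma/2\rceil$. Since $n\ge3m$, we have $2g\le n^\gamma$ for large $m$. The total time is $O(m^{1-\gamma}(m+m^{1+\gamma-\delta}))=O(m^{2-\delta})$. \qed

\end{document}
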